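# The Price of an Intercept: Variance Breakdown of Convex Regression Estimators, $n/p\to m\in(1,\infty)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider regression on iid Gaussian predictors, with $m$ observations per parameter and a fraction $\varepsilon$ of gross errors. Donoho and Montanari found that the minimax variance of Huber's estimator is $1/(I(\varepsilon)-1/m)$, where $I(\varepsilon)$ is Huber's least Fisher information. The variance breaks down when $mI(\varepsilon)\le1$. Their model has no intercept. We ask what fitting one does to the slopes.

This single parameter moves the breakdown curve. The minimax variance over all convex (M)-estimators becomes
$$\frac1{(J(\varepsilon)-1/m)_+},$$
for an explicit $J<I$ that vanishes when $\varepsilon\ge1/2$. At no contamination level does any convex, permutation-invariant function of the residuals recover the original curve. As $\varepsilon\to1$, the number of observations per parameter needed for bounded variance rises from $\frac\pi2(1-\varepsilon)^{-2}$ to
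$$m^*(\varepsilon)\sim\frac{\pi}{3}\,(1-\varepsilon)^{-4}.$$
The exponent and the constant are sharp over this whole class, and the Wilcoxon rank estimator attains them.

## 1 Introduction

Huber's minimax theorem for location [Hub64] assumes symmetric contamination, because asymmetry creates a bias that eventually outweighs the variance. Regression slopes seem to escape this difficulty. When an intercept is fitted, it absorbs the bias and the slopes remain consistent [CW88].

Donoho and Montanari [DM15] carried Huber's theorem to the regime where $p$ is proportional to $n$. They use centered Gaussian predictors and no intercept, so the sign of each error can be absorbed into its row of the design. Asymmetry then plays no role. Yet nearly every regression in practice has an intercept. Does one more parameter, among so many, matter?

### 1.1 Convex Estimates of Regression

Let
$$Y=b_0\mathbf 1+X\theta_0+W,\qquad X_{ij}\sim_{\rm iid}N(0,1/n),\qquad n/p\to m\in(1,\infty).$$
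The errors are iid and independent of $X$. Their law belongs to $\mathcal F_\varepsilon=\{(1-\varepsilon)\Phi+\varepsilon H\}$, with $H$ arbitrary. Throughout, $\varepsilon\in(0,1)$ and $\alpha=1-\varepsilon$.

A **loss** is a nonconstant convex function $L:\mathbb R^n\to\mathbb R$ that is invariant under permuting coordinates and under adding multiples of $\mathbf 1$. The second invariance results from minimizing over an intercept. The estimate $\hat\theta$ is any measurable minimizer of $L(Y-X\theta)$. Two examples are
$$L_\rho(r)=\min_b\sum_i\rho(r_i-b),\qquad L_{\rm Wil}(r)=\frac1{2n}\sum_{i<j}|r_i-r_j| .$$
The first, with $\rho$ convex and $\rho(\pm\infty)=\infty$, gives the (M)-estimators. The second is Jaeckel's dispersion with Wilcoxon scores [Jae72]. Other monotone rank scores, composite quantile regression and Huber's Proposal 2 also give losses.

For a sequence of losses, one for each $n$, the worst-case asymptotic variance is
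$$V_m(L,\varepsilon)=\inf\Big\{v:\ \sup_{F\in\mathcal F_\varepsilon}\mathbb P_F\big(|\hat\theta-\theta_0|^2/p>v\big)\to0\Big\}.$$
*Variance breakdown* means $V_m=\infty$. We write $|\cdot|$ for the Euclidean norm and read $1/0$ as $\infty$.

### 1.2 Variance Breakdown

Without an intercept, the minimax value found in [DM15] is $1/(I(\varepsilon)-1/m)_+$. With an intercept, Theorem 4.2 gives
$$\min_\rho V_m(L_\rho,\varepsilon)=\frac1{(J(\varepsilon)-1/m)_+},\qquad J(\varepsilon)<I(\varepsilon).\tag{1}$$
A retuned Huber estimator attains (1), and the least favorable outliers all lie on one side.

Every (M)-estimator breaks down once $\varepsilon\ge1/2$. Rank estimators need not. For $\varepsilon\ge0.1$, Theorem 4.3 gives
$$V_m(L_{\rm Wil},\varepsilon)=\frac1{(3\alpha^4/\pi-1/m)_+}.\tag{2}$$

Our main result, Theorem 5.5, concerns all losses at once. Let $m^*(\varepsilon)$ be the infimum of those $m$ for which some sequence of losses avoids breakdown. Then $m^*(\varepsilon)>1/I(\varepsilon)$ for every $\varepsilon$, and
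$$(1-7\alpha)^2\,\frac{\pi}{3\alpha^4}\le m^*(\varepsilon)\le\frac{\pi}{3\alpha^4}\qquad(\alpha<1/7).\tag{3}$$
By comparison, $1/I(\varepsilon)\sim\pi/(2\alpha^2)$ as $\alpha\to0$.

### 1.3 Earlier Work

Exact variance formulas for a given error law appear in [EK+13, DM16, TAH18, BK23]. Bean et al. [BBEY13] optimize the loss for a known law. Celentano and Montanari [CM22] bound the performance of symmetric convex penalties for a known prior. Our obstruction has a different source: one loss must serve many error laws, and the clean observations may fall at any rank among the outliers.

For centered Gaussian designs, d'Orsi, Novikov and Steurer [dNS20] show that Huber's estimator succeeds with order $p/\alpha^2$ observations. A familiar way to remove asymmetry, and any intercept, is to difference pairs of observations [PJL20]. This squares the clean fraction, which suggests that order $p/\alpha^4$ suffices. The lower bound in (3) shows that no loss does better. We know of no earlier lower bound of this kind, nor of formulas (1) and (2).

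### 1.4 Illustration

The table lists rounded critical values of $m$.

| $\varepsilon$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.99 |
|---|---|---|---|---|---|---|
| No intercept, $1/I$ | 1.49 | 2.05 | 2.82 | 4.00 | 5.93 | $1.6\times10^4$ |
| Best (M)-estimator, $1/J$ | 1.53 | 2.32 | 4.05 | 10.8 | $\infty$ | $\infty$ |
| Wilcoxon, $\pi/(3\alpha^4)$ | 1.60 | 2.56 | 4.36 | 8.08 | 16.8 | $1.05\times10^8$ |

At $m=2$ and $\varepsilon=0.15$, the intercept raises the minimax variance of Huber's estimator from about 14 to about 28.

## 2 Reminders

### 2.1 Huber's information

Let $\psi_\kappa(x)=\max(-\kappa,\min(x,\kappa))$ and $\rho_\kappa(x)=\int_0^x\psi_\kappa$. Let $Z\sim N(0,1)$, with density $\phi$. Put
$$j(\kappa,b)=2\alpha\,\mathbb E\rho_\kappa(Z-b)-\varepsilon\kappa(\kappa+2b).$$
Then $I(\varepsilon)=\max_\kappa j(\kappa,0)$. The maximizer $\kappa_0$ solves Huber's equation, and
$$\alpha\,\mathbb E(|Z|-\kappa_0)_+=\varepsilon\kappa_0,\qquad I=\alpha\,\mathbb E\psi_{\kappa_0}^2(Z)+\varepsilon\kappa_0^2.\tag{4}$$

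### 2.2 Level sets

Averaging over permutations shows that a loss is minimal at $0$. Its level sets $S=\{L\le c\}$ are bounded modulo $\mathbf 1$. Otherwise the permutations of a recession direction would positively span $\mathbf 1^\perp$, and $L$ would be constant.

The distance from a point to $\{L\le c\}$ is convex and right-continuous in $c\ge L(0)$, so it decreases continuously to zero. For $c>L(0)$, the outer unit normals at a boundary point $r$ are the vectors $\psi/|\psi|$ with $\psi\in\partial L(r)$ [Roc70, Corollary 23.7.1]. By the two invariances, every $\psi\in\partial L(r)$ satisfies $\psi\perp\mathbf 1$ and $(\psi_i-\psi_j)(r_i-r_j)\ge0$.

### 2.3 Gaussian comparison

**Theorem 2.1** [Gor88, TOH15]. *Let $G,h,h'$ have independent standard normal entries. Let $\beta$ and $e$ range over compact sets, let $\Xi$ be continuous, and put*
$$M_1=\min_\beta\max_e\{e^{\mathsf T}G\beta+\Xi(\beta,e)\},\qquad M_2=\min_\beta\max_e\{|\beta|\langle h,e\rangle+|e|\langle h',\beta\rangle+\Xi(\beta,e)\}.$$
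*Then $\mathbb P(M_1<c)\le2\mathbb P(M_2\le c)$ for all $c$. If both sets are convex and $\Xi$ is convex-concave, then also $\mathbb P(M_1>c)\le2\mathbb P(M_2\ge c)$.*

## 3 Variance Bounds from Level Sets

Put $G=\sqrt nX$ and $\beta=(\theta-\theta_0)/\sqrt n$. We minimize $L(W-G\beta)$, and the error per coordinate is $(n/p)|\hat\beta|^2$.

Let $A$ be the set of clean observations. Fix $s\ge0$ and a vector $w$ vanishing on $A$. Let $W_i=Z_i$ on $A$ and $W_i=w_i+sZ_i$ off $A$, with $Z_i$ iid standard normal. For an independent standard normal vector $h$ and a nonempty closed convex set $S$, define
$$y=W+\tau h,\qquad \sigma=\sqrt{1+\tau^2},\qquad d(\tau)=\mathbb E\big[\operatorname{dist}(y,S)\mid A,w\big].$$
Let $g$ equal $y/\sigma$ on $A$ and zero elsewhere. Given $(A,w)$, it is standard normal on $A$.

**Lemma 3.1.** *Fix $s$, $\eta>0$ and $0\le\tau'\le\tau''$. Each conclusion below holds with probability $1-o(1)$, uniformly in $A,w,S$.*

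1. *If $d(\tau)\ge\tau\sqrt p+\eta\sqrt n$ on $[\tau',\tau'']$, then $W-G\beta\notin S$ whenever $\tau'\le|\beta|\le\tau''$.*
2. *If $d(\tau'')\le\tau''\sqrt p-\eta\sqrt n$, then $W-G\beta\in S$ for some $|\beta|\le\tau''$.*

Let $e$ be the unit vector pointing to $y$ from its projection on $S$, with $e=0$ if $y\in S$.

**Lemma 3.2.** *The function $d$ is convex, and for $\tau>0$,*
$$0\le d'(\tau)-\frac\tau\sigma\,\mathbb E\langle e,g\rangle\le\frac{\tau\sqrt n}{s}.$$

If $\langle e,g\rangle\approx\gamma\sqrt n$ and $s$ is large, the balance $d'=\sqrt p$ reads $\tau^2=(1+\tau^2)/(m\gamma^2)$. This is the affine fixed-point equation of the least-favorable state evolution in [DM15]. The next two propositions turn it into bounds for general losses. In both, each index lies in $A$ independently with probability $\alpha$.

**Proposition 3.3 (Lower bound).** *Let the coordinates of $w$ off $A$ be iid, with a law that may depend on $n$. Let $S_0$ be a level set of $L$, and let $\gamma>0$. Suppose that along some subsequence:*

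*(a) $\operatorname{dist}(w,S_0)/\sqrt n\to\infty$ in probability;*

*(b) for each $C$, with probability tending to one, $\langle\psi,g\rangle\le\gamma\sqrt n\,|\psi|$ whenever $|r-w|\le C\sqrt n$ and $\psi\in\partial L(r)$.*

*Then $V_m(L,\varepsilon)\ge1/(\gamma^2-1/m)_+$.*

**Proposition 3.4 (Upper bound).** *Let $Q\neq\{0\}$ be a compact, convex, permutation-invariant subset of $\mathbf 1^\perp$, and let*
$$L(r)=\max_{\psi\in Q}\{\langle\psi,r\rangle-\chi|\psi|^2/2\}.$$
*Let $\gamma>m^{-1/2}$. Assume either that $\chi=0$ and $R=\max_Q|\psi|$, or that $\chi=1$ and $R^2=n(\gamma^2-1/m)$. Suppose that for every $u$ whose zero set is $A$, the functional $\langle\cdot,u\rangle$ has a maximizer $\psi^\circ$ on $Q$ with*
$$|\psi^\circ|\le(1+o_P(1))R,\qquad\langle\psi^\circ,g\rangle\ge(1-o_P(1))\gamma\sqrt n\,R,$$
*uniformly in $u$. Then $V_m(L,\varepsilon)\le1/(\gamma^2-1/m)$.*

## 4 Minimax Variance of (M)-estimates, and the Wilcoxon Estimate

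### 4.1 (M)-estimates

The intercept adds an inner minimization to Huber's formula:
$$J(\varepsilon)=\max_{\kappa\ge0}\ \inf_b\ j(\kappa,b).$$

**Lemma 4.1.** *For $\varepsilon\ge1/2$, $J=0$. For $\varepsilon<1/2$, we have $0<J<I$, and an optimal pair $(\kappa_*,b_*)$ satisfies*
$$\alpha\,\mathbb E\psi_{\kappa_*}(Z-b_*)=-\varepsilon\kappa_*,\qquad\alpha\,\mathbb E(|Z-b_*|-\kappa_*)_+=\varepsilon(\kappa_*+b_*),\tag{5}$$
$$J=\alpha\,\mathbb E\psi^2_{\kappa_*}(Z-b_*)+\varepsilon\kappa_*^2=\alpha\,\mathbb E[Z\psi_{\kappa_*}(Z-b_*)].\tag{6}$$

**Theorem 4.2.** *Every convex $\rho$ with $\rho(\pm\infty)=\infty$, even or not, satisfies*
$$V_m(L_\rho,\varepsilon)\ge\frac1{(J(\varepsilon)-1/m)_+}.$$
*If $mJ>1$, equality holds for Huber's $\rho_\lambda$ with $\lambda=\kappa_*\sqrt{1-1/(mJ)}$.*

### 4.2 The Wilcoxon estimate

Wilcoxon scores grow at the same rate at every rank. It therefore makes no difference how the outliers divide between the two sides.

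**Theorem 4.3.** *For every $\varepsilon$ and $m$, $V_m(L_{\rm Wil},\varepsilon)\le1/(3\alpha^4/\pi-1/m)_+$. Equality holds if $\alpha^3\le\pi\sqrt2/6$, and in particular if $\varepsilon\ge0.1$.*

## 5 Variance Breakdown of General Convex Losses

### 5.1 Reduction to concave curves

Let $\mathcal C$ be the set of nonzero concave Lipschitz functions on $[0,1]$ that vanish at both ends. A curve $f\in\mathcal C$ represents the centered law with quantile function $-f'$. The uniform law corresponds to $P(v)=v(1-v)/2$.

- A **dispersion** is a map $\Lambda:\mathcal C\to(0,\infty)$ that is convex, positively homogeneous and monotone in the pointwise order, with $\Lambda(P)=1$.
- A **score** is a nondecreasing $\nu\in L^2(0,1)$ with $\int\nu=0$ and $\|\nu\|_2\le1$. We write $\nu(f)=-\int\nu f'=\int f\,d\nu$. This is monotone in $f$ and at most $\|f'\|_2$.
- A **window** is an interval $B=[a,a+\alpha]\subset[0,1]$. Its **cap** $k_B$ equals $\alpha\,\phi(\Phi^{-1}((v-a)/\alpha))$ on $B$ and zero elsewhere.

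On the scale of very large outliers, the clean errors form an atom of mass $\alpha$. This appears as a window on which $f$ is affine. The cap describes Gaussian spreading of that atom.

**Definition 5.1.** Call $\gamma>0$ *attainable* if some dispersion $\Lambda$ has the following property. For every window $B$ and every $f\in\mathcal C$ affine on $B$, there is a score $\nu$ with
$$\nu(k_B)\ge\gamma,\qquad\frac{\nu(\tilde f)}{\Lambda(\tilde f)}\le\frac{\nu(f)}{\Lambda(f)}\quad\text{for all }\tilde f\in\mathcal C.\tag{7}$$
Let $K(\varepsilon)$ be the supremum of $\gamma^2$ over attainable $\gamma$.

**Lemma 5.2.** *If a sequence of losses has $V_m(L,\varepsilon)<1/(\gamma^2-1/m)_+$, then $\gamma$ is attainable.*

### 5.2 Bounds for $K$

**Lemma 5.3.** *$K(\varepsilon)<I(\varepsilon)$ for every $\varepsilon\in(0,1)$.*

**Lemma 5.4.** *If $\alpha<1/7$, then $K(\varepsilon)\le\dfrac{3\alpha^4}{\pi(1-7\alpha)^2}$.*

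The second bound comes from a sweeping argument. By (7), raising a cap over a flat window increases $\Lambda$ by a definite amount. We fill nearly all of the region between $(1-2\alpha)P$ and $P$ with random triangles whose average is nearly a cap. Homogeneity limits the total increase to $2\alpha$. Moving between laws through their potential curves is an idea from the Chacon–Walsh embedding [ChW76].

**Theorem 5.5.** *Every sequence of losses satisfies*
$$V_m(L,\varepsilon)\ge\frac1{(K(\varepsilon)-1/m)_+}.$$
*Consequently $m^*(\varepsilon)>1/I(\varepsilon)$ for every $\varepsilon$, and (3) holds.*

The inequality follows from Lemma 5.2 by letting $\gamma^2\downarrow K$. The consequences follow from Lemmas 5.3 and 5.4 and Theorem 4.3.

## 6 Discussion

An intercept protects the slopes from bias, but it lets the outliers decide where the clean residuals fall on the score function. An (M)-estimator is limited by the case where they fall far off center. Under heavy contamination they may fall at any rank, so the score must increase throughout its range. Spreading the increase evenly gives the Wilcoxon scores, and (3) shows that this is optimal to leading order.

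For fixed $\varepsilon$ we have shown only that $\max(J,3\alpha^4/\pi)\le1/m^*\le K<I$. The exact value of $m^*$ remains open. Theorem 5.5 concerns a single convex program in the residuals, under Gaussian design. It makes no claim about nonconvex or multistage procedures.

## Appendix: Proofs

### Proof of Lemma 3.1

Intersecting $S$ with growing balls reduces the claim to compact $S$. Then
$$\operatorname{dist}(r,S)=\max_{|e|\le1}\Big\{\langle e,r\rangle-\max_{z\in S}\langle e,z\rangle\Big\}.$$
Apply Theorem 2.1, conditionally on $W$, to $M_1=\min_\beta\operatorname{dist}(W-G\beta,S)$ over $\tau'\le|\beta|\le\tau''$. In $M_2$ the best direction for $\beta$ is $-h'$, so
$$M_2=\min_{\tau'\le\tau\le\tau''}\big(\operatorname{dist}(W+\tau h,S)-\tau|h'|\big)_+ .$$
The distance is $O(1)$-Lipschitz in $(Z,h)$ and $|h|$-Lipschitz in $\tau$. By Gaussian concentration on a finite grid of $\tau$, the bracket equals $d(\tau)-\tau\sqrt p+o_P(\sqrt n)$ uniformly. Part 1 follows with $c=\eta\sqrt n/2$.

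For part 2 take $\tau'=0$, so that the range of $\beta$ is convex. Letting $c\downarrow0$ gives $\mathbb P(M_1>0)\le2\mathbb P(M_2>0)\to0$. ∎

### Proof of Lemma 3.2

Distance to $S$ is convex, with gradient $e$ almost everywhere. So $d$ is convex and $d'(\tau)=\mathbb E\langle e,h\rangle$. On $A$ we have $\mathbb E[h_i\mid y]=\tau g_i/\sigma$. The remaining term is $\mathbb E\langle e,h_{A^c}\rangle$.

Off $A$ we have $\mathbb E[h_i\mid y]=\tau(y_i-w_i)/(s^2+\tau^2)$, and Cauchy–Schwarz gives the upper bound. For the lower bound, convexity gives
$$\tau\langle e,h_{A^c}\rangle\ge\operatorname{dist}(y,S)-\operatorname{dist}(y-\tau h_{A^c},S).$$
The right side has nonnegative mean by Jensen's inequality. ∎

### Proof of Proposition 3.3

Let $v<1/(\gamma^2-1/m)_+$. Choose $0<\tau_0<\tau_1$ with $m\tau_0^2>v$ and $\gamma\tau_1/\sqrt{1+\tau_1^2}<m^{-1/2}$. Then choose $s$ and $\zeta>0$ with
$$\frac{\gamma\tau_1}{\sqrt{1+\tau_1^2}}+\frac{\tau_1}s\le m^{-1/2}-2\zeta .$$
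The resulting $W$ has iid coordinates with law in $\mathcal F_\varepsilon$. Put $\eta=\zeta(\tau_1-\tau_0)/2$.

Condition on $(A,w)$, discarding a set of vanishing probability. By (a) and Section 2.2, some level set $S\supsetneq S_0$ has $d(\tau_0)=\tau_0\sqrt p+\eta\sqrt n$.

At $\tau=\tau_1$, the projection of $y$ on $S$ lies within $C\sqrt n$ of $w$ with probability tending to one, for a fixed $C$. Hence (b) and $|\langle e,g\rangle|\le|g|$ give $\mathbb E\langle e,g\rangle\le(\gamma+o(1))\sqrt n$. By Lemma 3.2, $d'\le\sqrt p-\zeta\sqrt n$ on $(0,\tau_1]$.

Thus part 1 of Lemma 3.1 applies on $[0,\tau_0]$, and part 2 applies at $\tau_1$. Some residual vector lies in $S$, so every minimizing one does. None with $|\beta|\le\tau_0$ does. Therefore $|\hat\beta|>\tau_0$ with probability tending to one. ∎

### Proof of Proposition 3.4

Condition on $A$ and on the outliers $w$, and take $s=0$. All estimates below are uniform in $w$. Let $\tau_*=(m\gamma^2-1)^{-1/2}$. For small $\zeta>0$, put $\tau_0=\tau_*+\zeta$, $\tau_1=\tau_*+2\zeta$ and $\eta=\zeta^3$.

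The lowest level set is $\mathbb R\mathbf 1$, for which $d(\tau_0)\ge(1-o(1))\tau_0\sqrt n$. So some higher level set $S$ has $d(\tau_0)=\tau_0\sqrt p-\eta\sqrt n$.

At $\tau=\tau_0$, write $y=u+\sigma g$. The zero set of $u$ is almost surely $A$. The distance $D=\operatorname{dist}(y,S)$ equals $d(\tau_0)+o_P(\sqrt n)$. The projection is $r=y-De$, where $e=\psi/|\psi|$ and $\psi$ attains the maximum defining $L(r)$. Compare $\psi$ with $\psi^\circ$ in that maximum, using $\langle\psi,u\rangle\le\langle\psi^\circ,u\rangle$:
$$|\psi|\big(\sigma\langle e,g\rangle-D\big)\ \ge\ \sigma\langle\psi^\circ,g\rangle-D|\psi^\circ|+\frac\chi2\big(|\psi|^2-|\psi^\circ|^2\big)\ \ge\ ER+\frac\chi2\big(|\psi|^2-R^2\big).$$
Here
$$E=\sigma\gamma\sqrt n-D-o_P(\sqrt n)=\sqrt n\,\Big(\sqrt{\gamma^2-1/m}+O(\zeta)+o_P(1)\Big).$$

If $\chi=0$, then $|\psi|\le R$, so $\sigma\langle e,g\rangle-D\ge E$. If $\chi=1$, the arithmetic–geometric mean inequality gives
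$$\sigma\langle e,g\rangle-D\ge\sqrt{2ER-R^2}=\sqrt{E^2-(E-R)^2}.$$
In both cases $\langle e,g\rangle\ge(\gamma-O(\zeta^2)-o_P(1))\sqrt n$.

The function $\gamma\tau/\sqrt{1+\tau^2}$ equals $m^{-1/2}$ at $\tau_*$ and has positive derivative there. Lemma 3.2 therefore gives $d'(\tau_0)\ge\sqrt p+c_0\zeta\sqrt n$ for small $\zeta$ and large $n$, with $c_0>0$ independent of $\zeta$. By convexity, $d(\tau_1)\ge\tau_1\sqrt p+\eta\sqrt n$.

By Lemma 3.1, with probability tending to one the convex set $\{\beta:W-G\beta\in S\}$ contains a point of norm at most $\tau_0$ and no point of norm $\tau_1$. It then contains every minimizer, so $|\hat\beta|<\tau_1$. Let $\zeta\to0$ and note that $m\tau_*^2=1/(\gamma^2-1/m)$. ∎

### Proof of Lemma 4.1

If $\varepsilon\ge1/2$, letting $b\to\infty$ shows $\inf_bj\le0$, with equality at $\kappa=0$.

Let $\varepsilon<1/2$. For $\kappa>0$, $j$ is strictly convex and coercive in $b$. We have $j\ge2\kappa(\alpha\mathbb E|Z-b|-\varepsilon b)-\kappa^2$, and the bracket has a positive minimum. Also $j(\kappa,0)\le\alpha-\varepsilon\kappa^2$. Hence the maximum is positive and is attained at some $\kappa_*>0$. Both partial derivatives vanish at $(\kappa_*,b_*)$, which gives (5).

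The identities $2\rho_\kappa(x)=\psi_\kappa^2(x)+2\kappa(|x|-\kappa)_+$ and $x\psi_\kappa(x)=\psi_\kappa^2(x)+\kappa(|x|-\kappa)_+$ then give (6). Finally $\partial_bj(\kappa_*,0)=-2\varepsilon\kappa_*\neq0$, so $J<j(\kappa_*,0)\le I$. ∎

### Proof of Theorem 4.2

*Upper bound.* Huber's loss has the form in Proposition 3.4, with $\chi=1$ and $Q=\{\psi\perp\mathbf 1:\|\psi\|_\infty\le\lambda\}$.

Let $\psi^\pm$ equal $\pm\lambda$ off $A$ and $(\lambda/\kappa_*)\psi_{\kappa_*}(g_i\mp b^\pm)$ on $A$, with $b^\pm$ chosen to make the sum zero. By (5), such $b^\pm$ exist with probability tending to one and converge to $b_*$. By (6),
$$|\psi^\pm|^2/n\to J\lambda^2/\kappa_*^2=J-1/m,\qquad\langle\psi^\pm,g\rangle/n\to J\lambda/\kappa_* .$$

Given $u$, let $x$ be the fraction of its nonzero entries that are positive. Put $\psi^\circ=\lambda\operatorname{sign}(u)$ off $A$ and $\psi^\circ=x\psi^++(1-x)\psi^-$ on $A$. This vector lies in $Q$ and maximizes $\langle\cdot,u\rangle$. It has $|\psi^\circ|\le\max|\psi^\pm|$ and $\langle\psi^\circ,g\rangle\ge\min\langle\psi^\pm,g\rangle$. Proposition 3.4 applies with $\gamma=\sqrt J$.

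*Lower bound, bounded $\rho'$.* After reflection and scaling, $\rho'(\infty)=1$ and $\rho'(-\infty)=-a$ with $0<a\le1$. Take $w_i=n$ off $A$ and $S_0=\{L\le L(0)\}$. Vectors in $S_0$ have range at most the length of $\arg\min\rho$, so (a) holds.

Let $|r-w|\le C\sqrt n$ and $\psi\in\partial L(r)$. Then $\sum\psi_i=0$ and $\psi_i\in\partial\rho(r_i-b)$ for some $b$.

If $b>n/2$, then $\psi_i=-a+o(1)$ uniformly on $A$. So $\langle\psi,g\rangle=o_P(n)$, while $|\psi|$ has order $\sqrt n$.

If $b\le n/2$, then $\psi_i=1-o(1)$ uniformly off $A$, and again $|\psi|$ has order $\sqrt n$. For $\varepsilon\ge1/2$, the zero sum forces $\sum_A(1+\psi_i)=o_P(n)$. The terms lie in $[0,2]$, so $\langle\psi,g\rangle=o_P(n)$. For $\varepsilon<1/2$, use $|\psi_i|\le1$, then (5), then (6):
$$\begin{aligned}\langle\psi,g\rangle&=\sum_A\psi_i(g_i-b_*)-b_*\sum_{A^c}\psi_i\\&\le\sum_A\psi_i\psi_{\kappa_*}(g_i-b_*)+\sum_A(|g_i-b_*|-\kappa_*)_+-b_*\sum_{A^c}\psi_i\\&=\sum_A\psi_i\psi_{\kappa_*}(g_i-b_*)+\kappa_*\sum_{A^c}\psi_i+o_P(n)\ \le\ |\psi|\sqrt{nJ}+o_P(n).\end{aligned}$$
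Thus (b) holds for every $\gamma>\sqrt J$, and Proposition 3.3 applies.

*Unbounded $\rho'$.* After reflection and translation, $\rho'(\infty)=\infty$ and $0$ is the smallest minimizer of $\rho$. Let $H$ be uniform on $n^3$ points $n=a_1<a_2<\cdots$, chosen so that $\rho'_-(a_l-3a_{l-1})>n\rho'_+(4a_{l-1})$. With probability tending to one, one error, say $W_1$, equals some $a_l$, and all others are at most $a_{l-1}$ in absolute value.

Suppose $|\hat\theta-\theta_0|^2\le vp$. Since $\|X\|_{\rm op}\le3$ with probability tending to one, the vector $r=W-X(\hat\theta-\theta_0)$ has $r_1\ge a_l-a_{l-1}$ and $|r_i|\le2a_{l-1}$ for $i>1$. Optimality gives $\psi_i\in\partial\rho(r_i-b)$ with $\sum\psi_i=0$ and $X^{\mathsf T}\psi=0$.

If $b>2a_{l-1}$, then $\psi_i<0$ for all $i>1$. Otherwise $\psi_1>0$, the zero sum forces $b\ge-2a_{l-1}$, and so $\psi_i\le\psi_1/n$ for $i>1$. In either case $\psi_1>0$ and $\sum_{i>1}|\psi_i|\le3\psi_1$.

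The rows of $X$ therefore satisfy $|X_1|^2\le3\max_{i>1}|\langle X_1,X_i\rangle|$. This has vanishing probability, since uniformly over rows the squared norms tend to $1/m$ and the inner products tend to $0$. Hence $V_m=\infty$. ∎

### Proof of Theorem 4.3

*Upper bound.* Take $\chi=0$, and let $Q$ be the convex hull of the permutations of $\big((i-\frac{n+1}2)/n\big)_{i\le n}$. Then $R\sim\sqrt{n/12}$. Let $\psi^\circ$ be the vertex ordered like $u$, with ties on $A$ broken by $g$. On $A$ it equals the rank of $g_i$ within $A$, divided by $n$, plus a common constant in $[-1,1]$. Hence, uniformly in $u$,
$$\langle\psi^\circ,g\rangle/n\to\alpha^2\,\mathbb E[Z\Phi(Z)]=\alpha^2/(2\sqrt\pi).$$
Proposition 3.4 applies with $\gamma^2=3\alpha^4/\pi$ whenever the claimed bound is finite.

*Lower bound.* Let $U_i$ be uniform on $(1,2)$ off $A$ and zero on $A$. Take $w=nU$ and $S_0=\mathbb R\mathbf 1$, so that (a) holds. For $r,\psi$ as in (b), we have $\langle\psi,U\rangle\ge L(U)-2C$. In particular $|\psi|$ has order $\sqrt n$.

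Put $\xi_i=\alpha\Phi(g_i)-\frac12$ on $A$ and $\xi_i=\alpha+\varepsilon(U_i-1)-\frac12$ off $A$. These are iid uniform on $(-\frac12,\frac12)$. If $z_i$ is a fixed nondecreasing square-integrable function of $\xi_i$, then $L(z)=\langle\xi,z\rangle+o_P(n)$. This applies to $U$.

Let $t=6\alpha^2/\sqrt\pi$ and $z=g-t\xi$, so that $\langle\xi,z\rangle=o_P(n)$. The hypothesis says $t\alpha\le\sqrt{2\pi}$, which makes $z_i$ nondecreasing in $\xi_i$ on $A$. Let $z^N$ be $z$ with its entries on $A$ capped at $N-t$. For $N\ge t$, the vector $z^N+NU$ is a nondecreasing function of $\xi$. Therefore
$$\langle\psi,z^N\rangle\le L(z^N+NU)-N\langle\psi,U\rangle\le\langle\xi,z^N\rangle+o_P(n).$$
Letting $N\to\infty$ gives $\langle\psi,z\rangle\le o_P(n)$. So $\langle\psi,g\rangle\le t|\xi||\psi|+o_P(n)$, and (b) holds for every $\gamma>t/\sqrt{12}=\sqrt{3/\pi}\,\alpha^2$. ∎

### Proof of Lemma 5.2

*Compactness.* For $f\in\mathcal C$, the function $\log(f/P)$ extends continuously to $[0,1]$. So $\mathcal C$ is separable in the metric $\sup|\log(f/\tilde f)|$. By monotonicity and homogeneity, the logarithm of a dispersion is 1-Lipschitz in this metric. Hence every sequence of dispersions has a subsequence converging pointwise to a dispersion. The set of scores is weakly compact in $L^2$.

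*The dispersion.* Choose a level set $S_0$ of $L$ containing the ball of radius $n^2$ about the origin, and let $\|\cdot\|_0$ be its gauge. This gauge has both invariances of a loss, is positive on nonconstant vectors, and satisfies $\|z\|_0\le|z|/n^2$. For $f\in\mathcal C$ define
$$z[f]_i=-n\Big(f\big(\tfrac in\big)-f\big(\tfrac{i-1}n\big)\Big),\qquad\Lambda_n(f)=\frac{\|z[f]\|_0}{\|z[P]\|_0}.$$
If $f\le\tilde f$, then $z[f]$ is majorized by $z[\tilde f]$, and so is a convex combination of its permutations. Thus $\Lambda_n$ is a dispersion. Pass to a subsequence along which $\Lambda_n\to\Lambda$.

*The contamination.* Let $f$ be affine on $B$, and let $q=-f'$, with value $q_B$ on $B$. Assume first that $q$ jumps at each endpoint of $B$ lying in $(0,1)$. Fix $\zeta>0$, draw $\xi_i$ iid uniform on $(0,1)$, and put
$$A=\{i:\xi_i\in B\},\qquad w_i=\mu\,(q(\xi_i)-q_B),\qquad\mu=\frac{1+\zeta}{\Lambda(f)\,\|z[P]\|_0}.$$
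Note that $\mu/\sqrt n\to\infty$.

Let $\hat f$ be the curve of the empirical law of the $q(\xi_i)$. The empirical quantile function converges to $q$ in $L^2$. Near $0$ and $1$ it is uniformly close to $q(0+)$ and $q(1-)$. Hence $\hat f/f\to1$ uniformly, in probability. It follows that $\|w\|_0\to1+\zeta$. Since $\operatorname{dist}(w,S_0)\ge n^2(\|w\|_0-1)$, condition (a) holds.

*The score.* By the hypothesis and Proposition 3.3, condition (b) fails. So for some $C$, along a further subsequence and with probability bounded away from zero, there are $r$ and $\psi\in\partial L(r)$ with
$$|r-w|\le C\sqrt n,\qquad\langle\psi,g\rangle>\gamma\sqrt n\,|\psi|.$$
Select such realizations along which the empirical laws above, and that of $g$ on $A$ together with its second moment, converge. Let $\nu_n$ be the step function formed from the sorted entries of $\sqrt n\,\psi/|\psi|$. It is a score. Let $\nu$ be a weak limit.

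The vector $\psi$ is ordered like $r$. The jumps of $q$ separate the clean coordinates of $r$ from the others by order $\mu$. So the clean coordinates occupy consecutive ranks, which asymptotically fill $B$. The sorted $g_i$, placed on those ranks, converge to $-k_B'$ in $L^2$. The rearrangement inequality gives $\nu(k_B)\ge\gamma$.

Since $r\notin S_0$, we have $\langle\psi,z\rangle\le\langle\psi,r\rangle$ for $z\in S_0$. Hence $\langle\psi,z\rangle\le\|z\|_0\langle\psi,r\rangle$ for all $z$. Take for $z$ the vector $z[\tilde f]$ ordered like $\psi$, and use rearrangement on the right:
$$\nu_n(\tilde f)\le(1+\zeta)\frac{\Lambda_n(\tilde f)}{\Lambda(f)}\big(\nu_n(\hat f)+o(1)\big).$$
Let $n\to\infty$ and then $\zeta\to0$, taking weak limits. This gives (7).

For general $f$, add vanishing jumps to $q$ at the endpoints of $B$, recenter, and take one more weak limit. ∎

### Proof of Lemma 5.3

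Suppose $K\ge I$. By the compactness just noted, some $\Lambda$ satisfies (7) with $\gamma=\sqrt I$.

*The central window.* Let $B_0=[\varepsilon/2,1-\varepsilon/2]$ and $x=\varepsilon/2+\alpha\Phi(-\kappa_0)$. Let $f_H$ equal $k_{B_0}$ on $[x,1-x]$ and $\kappa_0\min(v,1-v)$ elsewhere. By (4), the two lines are tangent to $k_{B_0}$. So $f_H\ge k_{B_0}$, and $\|f_H'\|_2^2=I$. (This describes Huber's score by a concave majorant; compare [FKXS24].) Any nondecreasing $\nu$ with $\|\nu\|_2\le1$, centered or not, satisfies
$$\nu(k_{B_0})\le\nu(f_H)\le\sqrt I,\quad\text{with equality throughout only if }\nu=\nu_H:=-f_H'/\sqrt I.\tag{8}$$
So (7) says that $\nu_H/\Lambda$ is maximal at every curve affine on $B_0$.

Let $\Delta_u(v)=\min\{v(1-u),u(1-v)\}$. Every score has $\nu(\Delta_u)=-\int_0^u\nu=\int_u^1\nu$. For $u\le x$ this gives $\nu_H(\Delta_u)=\nu_H(\Delta_{1-u})=u\kappa_0/\sqrt I$. These curves are affine on $B_0$ when $u\le\varepsilon/2$. With $\lambda=\kappa_0/(\sqrt I\max(\nu_H/\Lambda))$, we obtain
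$$\Lambda(\Delta_u)=\Lambda(\Delta_{1-u})=\lambda u\qquad(0<u\le\varepsilon/2).\tag{9}$$

*An off-center window.* Choose $0<u_1<u_2\le x$ with $u_1+u_2=\varepsilon$. The curve $f=\Delta_{u_1}+\Delta_{1-u_2}$ is affine on $B=[u_1,1-u_2]$. Since $\nu_H(f)=\varepsilon\kappa_0/\sqrt I$, we have $\Lambda(f)\ge\lambda\varepsilon$.

Let $\nu$ satisfy (7) at $(f,B)$, and put $s=\lambda\nu(f)/\Lambda(f)>0$. Applying (7) to the curves in (9) and letting $u\to0$ gives $|\nu|\le s$. On the other hand,
$$-\int_0^{u_1}\nu+\int_{1-u_2}^1\nu=\nu(f)\ge s\varepsilon .$$
So $\nu=-s$ to the left of $B$ and $\nu=s$ to its right.

Translate the part of $\nu$ on $B$ to $B_0$, and extend it by $-s$ and $s$. The result is nondecreasing, has the same norm, and takes a value at least $\sqrt I$ on $k_{B_0}$. By (8) it equals $\nu_H$, whose integral is zero. But its integral is $-s(u_2-u_1)\neq0$, a contradiction. ∎

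### Proof of Lemma 5.4

Let $\Lambda$ satisfy (7). Put $\omega=1-2\alpha$, fix a large $M$, and put $t=\omega\alpha/(2M)$.

*Step 1: the cost of one cap.* For $B=[a,a+\alpha]$, let $k_B^M$ vanish off $B$ and have derivative $-\psi_M(\Phi^{-1}((v-a)/\alpha))$ on $B$. The score in (7) satisfies
$$\nu(k_B^M)\ge\gamma_M:=\gamma-\big(\mathbb E(|Z|-M)_+^2\big)^{1/2}>0 .$$
Suppose that $f$ is affine on $B$, that $\omega P\le f\le P$, and that $f$ and $f+tk_B^M$ lie in $\mathcal C$. Then $\Lambda(f)\ge\omega$ and $0<\nu(f)\le\nu(P)\le1/\sqrt{12}$. So (7) gives
$$\Lambda(f+tk_B^M)\ge\Lambda(f)\Big(1+\frac{t\,\nu(k_B^M)}{\nu(f)}\Big)\ge\Lambda(f)+t\Gamma,\qquad\Gamma:=\sqrt{12}\,\omega\gamma_M.\tag{10}$$

*Step 2: polygons and triangles.* For $a\in\mathbb R$ and $c\ge\alpha^2/8$, let $\pi_{a,c}$ interpolate $\omega P+c$ linearly on the grid $a+\alpha\mathbb Z$. Its slope drops by $\omega\alpha$ at each grid point. At relative position $u$ in a cell, it lies $\omega\alpha^2u(1-u)/2$ below the parabola. Hence $f_{a,c}=\min(P,\pi_{a,c})$ belongs to $\mathcal C$ and lies between $\omega P$ and $P$.

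On a cell $B=[a_B,a_B+\alpha]$, define the triangle
$$T_{B,u}(v)=\omega\alpha^2\Delta_u\big((v-a_B)/\alpha\big),$$
and set it to zero elsewhere. Its slopes are $\omega\alpha(1-u)$ and $-\omega\alpha u$. Adding these triangles to $\pi_{a,c}$ on any collection of cells, with a common $u$, therefore preserves concavity. Adding them on all cells cancels the old corners, and evaluation at the new corners gives
$$\pi_{a,c}+\sum_BT_{B,u}=\pi_{a',c'},\qquad a'=a+u\alpha,\quad c'=c+\omega\alpha^2u(1-u)/2.\tag{11}$$

Now take $u=\Phi(z)$, with $z$ uniform on $[-M,M]$. We have $\int_{-M}^M(1_{x>z}-\Phi(-z))\,dz=\psi_M(x)$ and $\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$. These give
$$\mathbb E\,T_{B,u}=tk_B^M,\qquad\mathbb E(c'-c)\le\frac{t\alpha}{2\sqrt\pi}.\tag{12}$$

*Step 3: one sweep.* Call a cell *good* if $2\alpha P\ge c+\alpha^2/8$ throughout it. On a good cell, $\pi_{a,c}\le\pi_{a',c'}\le P$. So for any collection $\mathcal G$ of good cells,
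$$f_{a,c}+\sum_{\mathcal G}T_{B,u}=\min\Big(P,\ \pi_{a,c}+\sum_{\mathcal G}T_{B,u}\Big).$$
This curve is in $\mathcal C$ and lies between $\omega P$ and $f_{a',c'}$. Its mean $f_{a,c}+t\sum_{\mathcal G}k_B^M$ is in $\mathcal C$, lies between $\omega P$ and $P$, and is affine on every good cell outside $\mathcal G$.

We may therefore apply (10) to the good cells one at a time. Let $N$ be their number. By monotonicity and Jensen's inequality,
$$\mathbb E\Lambda(f_{a',c'})\ \ge\ \Lambda\Big(f_{a,c}+t\sum_{\rm good}k_B^M\Big)\ \ge\ \Lambda(f_{a,c})+Nt\Gamma .$$
Let $\ell(x)$ be the length of the interval $\{2\alpha P\ge x\}$, and let $\ell_0(c)=(\ell(c+\alpha^2/8)-2\alpha)_+$. Then $N\ge\ell_0(c)/\alpha$, and $\ell_0$ is nonincreasing. With (12), this yields
$$\mathbb E\Lambda(f_{a',c'})-\Lambda(f_{a,c})\ \ge\ \frac{2\sqrt\pi\,\Gamma}{\alpha^2}\ \mathbb E\int_c^{c'}\ell_0.\tag{13}$$

*Step 4: summing the sweeps.* Start at $c=\alpha^2/8$ and iterate (11) with independent draws of $u$. Each step increases $c$ by at least a fixed positive amount, so $c$ passes the support of $\ell_0$ after boundedly many steps. Throughout, $\Lambda$ stays in $[\omega,1]$.

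The function $\ell$ is at most $1$, vanishes beyond $\alpha/4$, and has integral $2\alpha\int P=\alpha/6$. Hence
$$\int_{\alpha^2/8}^\infty\ell_0\ \ge\ \frac\alpha6-\frac{\alpha^2}4-\frac{\alpha^2}2=\frac\alpha6\Big(1-\frac{9\alpha}2\Big).$$
Summing (13) gives $2\alpha\ge\frac{2\sqrt\pi\,\Gamma}{\alpha^2}\cdot\frac\alpha6\big(1-\frac{9\alpha}2\big)$. Substitute for $\Gamma$ and let $M\to\infty$:
$$\gamma\le\sqrt{\frac3\pi}\ \frac{\alpha^2}{(1-2\alpha)(1-9\alpha/2)}\le\sqrt{\frac3\pi}\ \frac{\alpha^2}{1-7\alpha}.\qquad∎$$
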